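# A Smoothing Newton Method with an Explicit Global Superlinear Rate for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a smoothing Newton method for $Ax+B|x|=b$ whose error after $j+\Gamma$ linear solves is at most a constant times $(100\mathcal E/j)^{j/2}$ times the initial residual. In exact arithmetic it stops at the solution within $n+\Gamma$ solves. The constants do not depend on $b$ or on the starting point. It suffices that the equation be uniquely solvable for every $b$ and that a bound on the inverse Newton matrices be known. If $\|A^{-1}B\|<1$, then $\mathcal E$ and $\Gamma$ are polynomial in the Frobenius norm of $A^{-1}B$ and in $\ln\frac1{1-\|A^{-1}B\|}$, with no further dependence on $n$. A lower bound of the same form holds for the usual methods with one smoothing parameter, started at the origin.

**Key words:** Absolute value equations; smoothing Newton method; global superlinear convergence; finite termination; mesh independence.

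## 1 Introduction

Let $A,B\in\Re^{n\times n}$ with $B\neq0$, and let $b\in\Re^n$. This paper concerns the absolute value equation (AVE)

$$Ax+B|x|=b,\tag{1}$$

where $|x|$ is taken componentwise. Jiang [8] replaced $|x_i|$ by $\|(\mu,x_i)\|_2$ and proved global and local quadratic convergence of a smoothing Newton method when $\sigma_{\min}(A)>\sigma_{\max}(B)$; see also [3, 9]. Chen, Yu, Han and Ma [5] reached the same conclusions whenever Eq. 1 is uniquely solvable for every $b$. These theorems do not say when the fast convergence begins.

Explicit iteration bounds are known for path-following methods on complementarity and conic problems [2, 6, 10, 12], but they are proportional to $\ln(1/\zeta)$, where $\zeta$ is the accuracy. There are also finite bounds under conditions on the maximum row sum. The generalized Newton method takes at most $n+1$ steps if $\|A^{-1}B\|_\infty<1/2$ [13], and a single-flip method takes $n2^{1+4r/(1-r)^2}$ steps if $\|A^{-1}B\|_\infty\le r<1$ [4]. Mesh-independent local rates for semismooth Newton methods were obtained in [7] under strict complementarity. We know of no earlier bound for Eq. 1 that is $o(\ln(1/\zeta))$ uniformly in $n$ and $b$.

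In this paper, we prove such a bound for equations on which the Frobenius norm of $A^{-1}B$ and the inverse Newton matrices are bounded. It holds from every starting point and allows zero components in the solution (Theorem 1). The assumption is that of [5], together with a known bound on those inverses. We also bound the number of steps to the exact solution (Theorem 2). If $\rho:=\|A^{-1}B\|<1$, which is weaker than the assumption of [8], the iteration counts depend only polylogarithmically on $1/(1-\rho)$. In that case a variant attains any linear rate above the $(k+1)$-st singular value of $A^{-1}B$, after an additive cost that does not depend on the accuracy (Theorem 3).

Several ingredients come from elsewhere. Fixing variables from an approximate solution goes back to Tardos [16]; see also [17]. Log-determinant potentials yield explicit superlinear rates for quasi-Newton methods on smooth problems [14]. Our subroutine, Algorithm 2, adapts the leverage-score weights and mixed norm of Lee and Sidford [11] and of van den Brand, Lee, Sidford and Song [1]. The deflation in Lemma 7 follows [15]. The main new step is to show that each interruption of the fast iteration uses up a fixed amount of a finite potential (Lemma 6).

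We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and set $sgn(0):=1$. For an index set $Z$, the vector $x_Z$ is the restriction of $x$, padded with zeros when needed, and $\tau(Z):=\sum_{i\in Z}\tau_i$. For $w>0$ we put $\|h\|_w^2:=\sum_iw_ih_i^2$. Logarithms of vectors are componentwise, and $\mathcal D$ is the set of diagonal matrices with entries in $[-1,1]$. We work in exact real arithmetic, and all $O(\cdot)$ constants are absolute.

## 2 Algorithm and Convergence

**Assumption 1** *$A+BD$ is nonsingular for every $D\in\mathcal D$.*

This holds if and only if Eq. 1 has a unique solution for every $b$ [18, Theorem 3.2]. Put $S:=-A^{-1}B$ and $q:=A^{-1}b$, and let $s_i^T$ be the $i$-th row of $S$. Then Eq. 1 reads $x=S|x|+q$. We denote its solution by $x^*$ and set $y^*:=|x^*|$.

**Assumption 2** *$A$ is nonsingular and $\rho:=\|S\|<1$.*

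Assumption 2 implies Assumption 1. We treat two settings together.

- **(G)** Assumption 1 holds, a number $L\ge\max_{D\in\mathcal D}\|(I-DS)^{-1}\|$ is given, and $\mathcal E:=L^2\|S\|_F^2$.
- **(C)** Assumption 2 holds, $L:=1/(1-\rho)$, and $\mathcal E:=-\ln\det(I-S^TS)$.

In both settings $L\ge1$ bounds $\|(I-DS)^{-1}\|$ on $\mathcal D$. Put $f:=\max\{1,\|S\|_F\}$ and $\Theta:=Lf$. In (C) we have $\mathcal E\le\|S\|_F^2(1+\ln L)$, because $-\ln(1-t)\le t(1-\ln(1-t))$ on $[0,1)$.

A *pattern* is a vector $d\in\{-1,0,1\}^n$. Let $U=U(d):=\{i:d_i=0\}$. The pattern is *correct* if $d_ix_i^*=|x_i^*|$ for all $i\notin U$. It is *$\varepsilon$-tight* if, moreover, $s_i\ne0$ and $|x_i^*|\le2\varepsilon\|s_i\|$ for all $i\in U$.

A *$d$-pair* is a pair $(x,y)$ with $x=Sy+q$ and $y_i=d_ix_i$ for $i\notin U$. For each $u\in\Re^U$ there is exactly one $d$-pair with $y_U=u$, found from

$$(A+B\,diag(d))x=b-Bu.$$

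The one with $u=0$ is the *Newton point* of $d$. If $d$ is correct, then $(x^*,y^*)$ is a $d$-pair.

To *fix signs with $(y,\varepsilon)$* means to compute $x:=Sy+q$ and set $d_i:=sgn(x_i)$ for every $i\in U$ with $|x_i|\ge\varepsilon\|s_i\|$.

**Lemma 1** *Let $d$ be correct. (i) Every $d$-pair satisfies $\|y-y^*\|\le L\|y_U-|x_U|\|$. (ii) If $\|y-y^*\|\le\varepsilon$, then fixing signs with $(y,\varepsilon)$ gives an $\varepsilon$-tight pattern.*

**Proof.** For some $D\in\mathcal D$ we have $y-y^*=D(x-x^*)+(y_U-|x_U|)$. Since $x-x^*=S(y-y^*)$, (i) follows. Part (ii) follows from $|x_i-x_i^*|\le\varepsilon\|s_i\|$. □

For $i\in U$ we define the weights

$$\tau_i:=L^2\|s_i\|^2\ \text{ in (G)},\qquad \tau_i:=s_i^TK_U^{-1}s_i\ \text{ in (C)},\qquad\text{where }K_U:=I-\sum_{l\notin U}s_ls_l^T.$$

**Lemma 2** *The following results hold.*

*(i) $\|s_i\|^2\le\tau_i\le L^2\|s_i\|^2$, and hence $\tau(U)\le\Theta^2$.*

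*(ii) If $(\xi,\eta)$ is a difference of two $d$-pairs, then $|\xi_i|\le\sqrt{\tau_i}\,\|\eta_U\|$ for $i\in U$.*

*(iii) If $U_1\supseteq U_2\supseteq\cdots$ and $\tau^l$ are the weights of $U_l$, then $\sum_l\tau^l(U_l\setminus U_{l+1})\le\mathcal E$.*

*(iv) If $d$ is $\varepsilon$-tight, its Newton point satisfies $|x_i|\le4\Theta\varepsilon\sqrt{\tau_i}$ for $i\in U$.*

**Proof.** In (G), parts (i) and (iii) are immediate. Part (ii) follows from $\xi=S\eta$ and $(I-diag(d)S)\eta=\eta_U$.

In (C), part (i) follows from $(1-\rho^2)I\preceq K_U\preceq I$, and (ii) from $\eta^TK_U\eta=\|\eta_U\|^2$. By concavity of $\ln\det$,

$$\tau^l(U_l\setminus U_{l+1})=\operatorname{tr}\big(K_{U_l}^{-1}(K_{U_l}-K_{U_{l+1}})\big)\le\ln\det K_{U_l}-\ln\det K_{U_{l+1}}.$$

Summing gives (iii).

For (iv), apply (ii) to $(x-x^*,y-y^*)$. Here $\|\eta_U\|=\|x_U^*\|\le2\varepsilon\|S\|_F$, and $|x_i^*|\le2\varepsilon\sqrt{\tau_i}$. □

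The main algorithm keeps a correct pattern $d$ and a trial pattern $p$.

**Algorithm 1** *(A Superlinear Smoothing Newton Method)*

**Step 0** Choose $x^0\in\Re^n$ and put $R_0:=\|x^0-S|x^0|-q\|$. If $R_0=0$, stop. Set $y:=|x^0|$, $\varepsilon:=LR_0$, $d:=0$ and $j:=0$.

**Step 1** Fix signs in $d$ with $(y,\varepsilon)$. Put $U:=U(d)$ and compute the weights $\tau$. Set $p:=d$, and let $(x,y)$ be the Newton point of $p$.

**Step 2** Put $W:=U(p)$. If $x_W=0$, stop. Otherwise let $\mu$ be the largest number with

$$\mu\le8\|x_{N(\mu)}\|,\qquad N(\mu):=\{i\in W:|x_i|\ge\mu\sqrt{\tau_i}\},$$

and put $N:=N(\mu)$. If $\tau((U\setminus W)\cup N)>1/400$, go to Step 4.

**Step 3** Set $p_i:=sgn(x_i)$ for $i\in N$, and let $(x,y)$ be the Newton point of $p$. Set $j:=j+1$ and $x^j:=x$. Go to Step 2.

**Step 4** Put $\varepsilon:=2\Theta^2\mu$ and fix signs in $d$ with $(y,\varepsilon)$. Replace $y$ by the output of Algorithm 2 for $(d,\varepsilon)$. Set $\varepsilon:=\mu/(10\Theta)$ and go to Step 1.

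A *phase* runs from Step 1 to the next Step 4, or to termination. Step 3 is the Newton step obtained by replacing $|x_i|$ with $\|(\nu_i,x_i)\|_\infty$ for $i\in W$ and sending the parameters $\nu_i=\mu\sqrt{\tau_i}$ to zero.

The subroutine uses the function $\|(\nu_i,x_i)\|_2$ of [8], with one parameter per component. Call $(x,y)$ *interior* if $y_i=d_ix_i$ for $i\notin U$ and $y_i>|x_i|$ for $i\in U$. For $i\in U$ put $w_i:=y_i^2-x_i^2$ and $\kappa_i:=w_i/y_i^2\in(0,1]$. We use the following data.

- In (G): $\alpha:=1$, $\beta:=1/(16\Theta^2)$, $\delta:=\beta/20$, $\omega:=\tau$, and $\|h\|_*:=\|h\|_\infty$.
- In (C): $\alpha:=1/(1+\ln L)$, $\beta:=\alpha/250$, $\delta:=10^{-5}\alpha^3/f$, and

$$H:=I-S^TS+\sum_{i\in U}\kappa_i^{1-\alpha}s_is_i^T,\qquad\omega_i:=\kappa_i^{1-\alpha}s_i^TH^{-1}s_i,\qquad\|h\|_*:=\|h\|_\infty+\frac{16}\alpha\|h\|_\omega.$$

In (C), $H\preceq I$ gives $\omega(U)=n-\operatorname{tr}(H^{-1}(I-S^TS))\le\|S\|_F^2$. Hence, in both settings,

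$$\omega_i\ge\kappa_i^{1-\alpha}\|s_i\|^2,\qquad\omega(U)\le\Theta^2,\qquad2\delta\|\mathbf 1\|_*\le\alpha\beta/10,\tag{2}$$

where $\mathbf 1$ is the vector of ones.

Given $\nu>0$, define $c_i:=\ln(w_i/(\nu^2\omega_i))$ for $i\in U$. Let $D_{ii}:=x_i/y_i$ on $U$ and $D_{ii}:=d_i$ elsewhere. For $h\in\Re^U$, consider

$$\xi=S\eta,\qquad\eta=D\xi+g,\qquad g_i:=\frac{w_ih_i}{2y_i}\ \ (i\in U),\qquad g_i:=0\ \ (i\notin U).\tag{3}$$

This amounts to one linear system, $(A+BD)\xi=-Bg$. A *centering step* adds to $(x,y)$ the solution $(\xi,\eta)$ of Eq. 3 with $h=-c$. It leaves $x-Sy$ unchanged. Finally, put

$$\kappa_0:=(36\Theta^4)^{-1/\alpha},\qquad M:=\Big\lceil\delta^{-1}\ln\frac{300\Theta^2}{\delta\kappa_0}\Big\rceil.$$

Thus $M=O(\Theta^2\ln(2\Theta))$ in (G), and $M=O(f\ln^5(2\Theta))$ in (C).

**Algorithm 2** *(Weighted Path Following; the input is an $\varepsilon$-tight pattern $d$)*

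**Step 0** Compute the weights $\tau$ of $U=U(d)$. Put $y_i^0:=\varepsilon\sqrt{\tau_i}$ on $U$ and $y_i^0:=0$ elsewhere. Set $(x,y):=(0,y^0)$ and $\nu:=\varepsilon$.

**Step 1** Repeat $M$ times: multiply $\nu$ by $e^\delta$ and take a centering step.

**Step 2** Compute the Newton point $(\hat x,\hat y)$ of $d$. Add $(\hat x,\hat y-y^0)$ to $(x,y)$ and take a centering step.

**Step 3** Repeat $2M$ times: multiply $\nu$ by $e^{-\delta}$ and take a centering step. Return $y$.

**Lemma 3** *If $(x,y)$ is interior and $\|c\|_*\le\beta$, then a centering step gives an interior pair with $\|c\|_*\le(1-\alpha/10)\beta$, the norm being taken at the new pair.*

**Proof.** We first consider any interior pair with $\|c\|_\infty\le\alpha/4$ and any $h$. For $i\in U$, Eq. 3 gives

$$a_i^\pm:=\frac{\eta_i\pm\xi_i}{y_i\pm x_i}=\pm\frac{\xi_i}{y_i}+\frac{1\mp D_{ii}}2h_i.\tag{4}$$

Thus $a^++a^-=h$, and $v:=a^+-a^-$ satisfies $v_i=2\xi_i/y_i-D_{ii}h_i$. The derivatives of $\ln w$ and $\ln\kappa$ in the direction $(\xi,\eta)$ are $h$ and $-Dv$.

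**Case (G).** We have $\|\eta\|\le L\|g\|\le L\|h\|_w/2$. Hence $|\xi_i|\le\sqrt{\omega_i}\,\|h\|_w/2$. Since $y_i\ge\sqrt{w_i}$, it follows that $|\xi_i|/y_i\le\|h\|_\omega\le\Theta\|h\|_\infty$.

For $h=-c$ we get $\|a^\pm\|_\infty\le2\Theta\beta\le1/8$, so the new pair is interior. The new $c$ equals $\sum_\pm(\ln(1+a^\pm)-a^\pm)$. Its norm is at most $8\Theta^2\beta^2=\beta/2$.

**Case (C).** Put $G:=I-S^TS\succeq I/L$. We have $w_ia_i^+a_i^-=\eta_i^2-\xi_i^2$ on $U$, and $\eta_i^2=\xi_i^2$ elsewhere. Therefore

$$\|v\|_w^2+4\eta^TG\eta=\|h\|_w^2.$$

In particular, $\sum_U\kappa_i\xi_i^2=\|(v+Dh)/2\|_w^2\le\|h\|_w^2$. The choice of $\alpha$ gives $\kappa_i^{1-\alpha}\le e(\kappa_i+1/L)$. Hence

$$\eta^TH\eta\le(1+e)\eta^TG\eta+e\|h\|_w^2\le4\|h\|_w^2,$$

and so $\xi_i^2\le4\|h\|_w^2\,\omega_i/\kappa_i$. Using $\|c\|_\infty\le\alpha/4$, we obtain

$$|\xi_i|/y_i\le3\|h\|_\omega,\qquad\|v\|_\infty\le\|h\|_\infty+6\|h\|_\omega,\qquad\|v\|_\omega\le(1+0.3\alpha)\|h\|_\omega.$$

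By Eq. 4 and $a^\pm=(h\pm v)/2$, it follows that

$$\|a^\pm\|_\infty\le\|h\|_*,\qquad\|a^\pm\|_*\le2\|h\|_*.\tag{5}$$

Let $P_{il}:=(\kappa_i\kappa_l)^{(1-\alpha)/2}s_i^TH^{-1}s_l$ and $T_{il}:=P_{il}^2/\omega_i$ for $i,l\in U$. The derivative of $\ln\omega$ in the direction $(\xi,\eta)$ is

$$(\ln\omega)'=-(1-\alpha)(I-T)Dv.$$

Since $0\preceq P\preceq I$ and $P_{ii}=\omega_i$, we have $\sum_lP_{il}^2\le\omega_i$ and $P_{il}^2\le\omega_i\omega_l$. The Cauchy–Schwarz inequality then gives $\|Tu\|_\infty\le\|u\|_\omega$. Also $0\preceq(P_{il}^2)\preceq diag(\omega)$, by the Schur product theorem and diagonal dominance, so $\|(I-T)u\|_\omega\le\|u\|_\omega$. Consequently,

$$\|(\ln\omega)'\|_*\le(1-\alpha)\Big(\|h\|_\infty+\frac{16}\alpha(1+0.8\alpha)\|h\|_\omega\Big)\le(1-\alpha/5)\|h\|_*.\tag{6}$$

Now take $h=-c$ and follow the segment $(x,y)+t(\xi,\eta)$ for $0\le t\le1$, measuring with the norm at $t=0$. By Eq. 5 the segment is interior. At time $t$, the same $(\xi,\eta)$ solves Eq. 3 with

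$$h(t)=\sum_\pm\frac{a^\pm}{1+ta^\pm},\qquad\|h(t)-h\|_*\le8\beta^2.$$

As long as $\|\ln\omega(t)-\ln\omega(0)\|_\infty\le2\beta$, we have $\|c(t)\|_\infty\le5\beta\le\alpha/4$, and the norms at $0$ and $t$ agree within a factor $e^\beta$. Eq. 6 then gives

$$\|(\ln\omega)'(t)\|_*\le e^{10\beta}(1-\alpha/5)\beta\le\beta.$$

By continuity this holds on all of $[0,1]$. Since $c(1)=\int_0^1\big(h(t)-h-(\ln\omega)'(t)\big)dt$, its norm at the new pair is at most

$$e^\beta\big(8\beta^2+e^{10\beta}(1-\alpha/5)\beta\big)\le(1-\alpha/5+21\beta)\beta\le(1-\alpha/10)\beta.\qquad□$$

**Lemma 4** *Algorithm 2 solves $3M+2$ linear systems and returns $y$ with $\|y-y^*\|\le\varepsilon/(20\Theta^3)$.*

**Proof.** Initially $\kappa=\mathbf 1$, $\omega=\tau$ and $c=0$. By Eq. 2, each change of $\nu$ adds at most $\alpha\beta/10$ to $\|c\|_*$. So Lemma 3 applies throughout Step 1. Whenever $\|c\|_*\le\beta$, we have

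$$\|y_U-|x_U|\|\le\sqrt{w(U)}\le2\Theta\nu.\tag{7}$$

At the end of Step 1, $x=S(y-y^0)$, and $y=\tilde Dx+(y_U-|x_U|)$ for some $\tilde D\in\mathcal D$. Hence $\|y-y^0\|\le L(2\Theta\nu+\Theta\varepsilon)\le3\Theta^2\nu$, and so $|x_i|\le3\Theta^2\nu\|s_i\|$.

On the other hand, $x_i^2=(1-\kappa_i)w_i/\kappa_i$, and $w_i\ge\frac12\nu^2\kappa_i^{1-\alpha}\|s_i\|^2$ by Eq. 2. Thus $(1-\kappa_i)\kappa_i^{-\alpha}\le18\Theta^4$, which forces $\kappa_i\ge\kappa_0$. Therefore

$$y_i-|x_i|\ge\tfrac12\sqrt{\kappa_iw_i}\ge\tfrac13\nu\kappa_0\|s_i\|\qquad(i\in U).$$

By Lemma 2(i)(iv), the addition in Step 2 changes $y_i\pm x_i$ by at most $5\Theta^2\varepsilon\|s_i\|$. By the choice of $M$, this is a relative change of at most $\delta/20$. So $\ln w$, $\ln\kappa$ and $\ln\omega$ change in the maximum norm by at most $0.2\delta$, $0.4\delta$ and $0.8\delta$. The pair stays interior, and

$$\|c\|_*\le e^{0.4\delta}(1-\alpha/10)\beta+\delta\|\mathbf 1\|_*\le\beta.$$

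From now on $(x,y)$ is a $d$-pair, and Lemma 3 applies to all remaining steps. The final $\nu$ equals $\varepsilon e^{-M\delta}\le\varepsilon/(40\Theta^5)$. Eq. 7 and Lemma 1(i) give the claim. □

We now analyze Algorithm 1. At each visit to Step 2, put

$$r:=\max_{i\in W}|x_i|/\sqrt{\tau_i}\qquad(r:=0\text{ if }W=\emptyset).$$

Suppose $x_W\ne0$. The function $\mu\mapsto\|x_{N(\mu)}\|$ is nonincreasing and left-continuous. It is positive for small $\mu>0$ and zero for $\mu>r$. So the threshold $\mu$ exists, $0<\mu\le r$, and $N\ne\emptyset$.

By maximality of $\mu$, the components of $x_W$ with $|x_i|>\mu\sqrt{\tau_i}$ form a vector of norm at most $\mu/8$. Hence

$$\|x_Z\|\le\mu\big(1/8+\sqrt{\tau(Z)}\big)\qquad\text{for every }Z\subseteq W.\tag{8}$$

**Lemma 5** *Suppose that a phase starts with a correct pattern and $\|y-y^*\|\le\varepsilon$.*

*(i) Step 3 replaces $r$ by a number $r'\le\frac54\mu\le10\sqrt{\tau(N)}\,r$. The thresholds of two consecutive executions of Step 3 satisfy $\mu'\le\mu/2$.*

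*(ii) An index $i$ that enters Step 3 with threshold $\mu$ satisfies $p_ix_i\ge\mu\sqrt{\tau_i}/2$ for the rest of the phase.*

*(iii) At Step 2, $\|y-y^*\|\le L\|x_W\|$ and $\|x-x^*\|\le\Theta^2r$.*

*(iv) The next phase, if any, also starts with a correct pattern and $\|y-y^*\|\le\varepsilon$.*

**Proof.** Let $(\xi,\eta)$ be the change made by Step 3. It is a difference of $d$-pairs, and

- $\eta_i=p_i\xi_i$ on $U\setminus W$,
- $\eta_i=p_i\xi_i+|x_i|$ on $N$,
- $\eta_i=0$ on $W\setminus N$.

The first two sets have total weight at most $1/400$. Lemma 2(ii) and Eq. 8 give

$$\|\eta_U\|\le\|\eta_U\|/20+(1/8+1/20)\mu.$$

Thus $\|\eta_U\|\le\mu/4$, and $|\xi_i|\le\mu\sqrt{\tau_i}/4$ on $U$. This shows $r'\le\frac54\mu$. Also $\mu\le8\|x_N\|\le8r\sqrt{\tau(N)}$. If Step 3 is executed again, the same inequality gives $\mu'\le8r'/20\le\mu/2$. This proves (i).

The total change of $x_i$ from this step on is at most $\frac14\mu\sqrt{\tau_i}(1+\frac12+\cdots)$, which proves (ii).

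By (ii), $y_i=|x_i|$ on $U\setminus W$, while $y_W=0$. So Lemma 1(i) gives the first bound in (iii). The second follows from $\|x_W\|\le\Theta r$ and $\|S\|L\le\Theta$.

On entering Step 4, part (iii) and Eq. 8 give $\|y-y^*\|\le2\Theta^2\mu$. Now (iv) follows from Lemmas 1(ii) and 4. □

The first phase satisfies the hypothesis of Lemma 5, by Lemma 1(i) with $d=0$. Hence every phase does, and Algorithm 1 can stop only at the solution.

Trial signs may be wrong. The next lemma shows that an interrupted phase nevertheless leads to correct signs on a set of substantial weight.

**Lemma 6** *Suppose that a phase with index set $U$ and weights $\tau$ ends in Step 4. If $U'$ is the index set of the next phase, then $\tau(U\setminus U')>1/400$.*

**Proof.** Let $\bar\mu$ be the last threshold of the phase. By Lemma 5(i), every threshold $\mu$ of the phase satisfies $\mu\ge\frac45\bar\mu$. The pattern of the next phase is $\bar\mu/(10\Theta)$-tight. So for every such $\mu$,

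$$\|x^*_{U'}\|\le\mu/4,\qquad|x_i^*|\le\mu\sqrt{\tau_i}/4\quad(i\in U').$$

Put $Z:=U\setminus U'$ and suppose that $\tau(Z)\le1/400$. We show by induction that $(U\setminus W)\cup N\subseteq Z$ at every visit to Step 2.

Assume that $U\setminus W\subseteq Z$, as is the case at the first visit. Put $(\xi,\eta):=(x-x^*,y-y^*)$. Then

- $|\eta_i|\le|\xi_i|$ on $U\setminus W$, since $y_i=|x_i|$ there,
- $|\eta_i|=|x_i^*|\le|\xi_i|+|x_i|$ on $W\cap Z$,
- $|\eta_i|=|x_i^*|$ on $U'$.

By Lemma 2(ii) and Eq. 8,

$$\|\eta_U\|\le\|\eta_U\|/20+(1/8+1/20)\mu+\mu/4.$$

Hence $\|\eta_U\|<\mu/2$. For $i\in U'$ we get $|x_i|\le|x_i^*|+|\xi_i|<\frac34\mu\sqrt{\tau_i}$, so $i\notin N$. This completes the induction.

It follows that the test in Step 2 never leads to Step 4, a contradiction. □

We count linear systems with a matrix $A+BD$, $D\in\mathcal D$. The remaining work, including the weights, is $O(n^3)$ elementary operations per system. Define

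$$\Gamma:=1+\lfloor400\mathcal E\rfloor\big(3M+3+\lceil\log_2(5\Theta^2)\rceil\big).$$

Then

$$\Gamma=O(\Theta^4\ln(2\Theta))\ \text{ in (G)},\qquad\Gamma=O\big(1+\mathcal Ef\ln^5(2\Theta)\big)=O(f^3\ln^6(2\Theta))\ \text{ in (C)}.$$

**Theorem 1** *In setting (G) or (C), let $b$ and $x^0$ be arbitrary. For each $j\ge1$, within $j+\Gamma$ linear systems Algorithm 1 either stops at $x^*$ or produces $x^j$, and*

$$\|x^j-x^*\|\le4\Theta^4R_0\Big(\frac{100\,\mathcal E}{j}\Big)^{j/2}.\tag{9}$$

*In particular, let $\zeta>0$ be such that $\ell:=\ln(4\Theta^4R_0/\zeta)>0$. Then the accuracy $\zeta$ is reached after*

$$O\Big(\Gamma+\frac{\ell}{\ln(e+\ell/\mathcal E)}\Big)$$

*linear systems.*

**Proof.** By Lemmas 6 and 2(iii), Step 4 is executed at most $\lfloor400\mathcal E\rfloor$ times. With Lemma 4, Steps 1 and 4 therefore use at most $\Gamma$ systems in total.

Let $a_l:=\tau(N)$ at the $l$-th execution of Step 3. Within a completed phase these numbers sum to at most $1/400<\tau(U\setminus U')$. Within the current phase they sum to at most $\tau(U)$. Lemma 2(iii), with the empty set as the last set, gives

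$$a_1+\cdots+a_j\le\mathcal E.$$

By Lemma 2(iv), the first value of $r$ is at most $4\Theta LR_0$. A change of phase does not increase $r$, because the new value is at most $4\Theta\cdot\bar\mu/(10\Theta)\le\bar\mu\le r$. Lemma 5(i)(iii) and the arithmetic–geometric mean inequality now give

$$\|x^j-x^*\|\le4\Theta^4R_0\prod_{l=1}^j10\sqrt{a_l}\le4\Theta^4R_0(100\mathcal E/j)^{j/2}.$$

Finally, take $j:=\lceil C(\mathcal E+\ell/\ln(e+\ell/\mathcal E))\rceil$ with a large absolute constant $C$. Then $j/(100\mathcal E)\ge\sqrt{e+\ell/\mathcal E}$, and the right-hand side of Eq. 9 is at most $\zeta$. □

**Theorem 2** *In setting (G) or (C), for every $b$ and $x^0$, Algorithm 1 stops at $x^*$ after at most $n+\Gamma$ linear systems.*

**Proof.** Consider a phase that executes Step 3 with thresholds $\mu_1,\dots,\mu_m$ and then enters Step 4 with threshold $\bar\mu$. By Lemma 5(i), $\mu_l\ge\frac45 2^{m-l}\bar\mu$. If $2^{m-l}\ge5\Theta^2$, then Lemma 5(ii) shows that the indices treated at the $l$-th execution satisfy $|x_i|\ge2\Theta^2\bar\mu\|s_i\|$ on entering Step 4. So they leave $U$ permanently.

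Thus all but $\lceil\log_2(5\Theta^2)\rceil$ executions in such a phase can be charged to indices that leave $U$. In the last phase, each execution can be charged to a different index of $U$. No index is charged twice, so at most $n$ executions are charged. The other executions, and Steps 1 and 4, are covered by $\Gamma$. □

The quantity $\|S\|_F$ can be large because of many small singular values. We next show that these need only affect the rate. Work in setting (C), let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $S$, and choose $k,\sigma,\theta$ with

$$1\le k<n,\qquad\sigma_{k+1}\le\sigma\le\rho,\qquad0<\sigma<\theta<1.\tag{10}$$

Put $\gamma:=\theta-\sigma$. Let $Q\in\Re^{n\times k}$ contain the first $k$ left singular vectors, with rows $Q_i^T$. For $i\in U$ define

$$m_i^2:=Q_i^TH_U^{-1}Q_i,\qquad H_U:=\lambda I+Q_U^TQ_U,\qquad\lambda:=\frac{\sigma^2(1-\rho^2)}{1-\sigma^2}.$$

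**Lemma 7** *(i) If $(\xi,\eta)$ is a difference of two $d$-pairs, then $\xi_U=\xi'+\xi''$ with $|\xi_i'|\le m_i\|\eta_U\|$ and $\|\xi''\|\le\sigma\|\eta_U\|$.*

*(ii) Let $0<t'<t$. From $y$ with $\|y-y^*\|\le t$, a vector with error at most $t'$ can be computed with $O\big(\gamma^{-1}\sqrt k\,\ln^5(2\Theta)\ln(2Lt/t')\big)$ linear systems.*

**Proof.** Put $S_1:=QQ^TS$ and $S_2:=S-S_1$. Split $\eta=\eta_1+\eta_2$ along the span of the first $k$ right singular vectors and its orthogonal complement.

(i) Let $z$ minimize $\psi(z):=\|\xi_U-Q_Uz\|^2+\lambda\|z\|^2$, and set $\xi':=Q_Uz$. We have

$$\psi(z)=\|\xi_U\|^2-z^TH_Uz,\qquad\|\eta_U\|^2-\|\xi_U\|^2=\eta^T(I-S^TS)\eta\ge0.$$

So $z^TH_Uz\le\|\eta_U\|^2$, which bounds $\xi_i'$. Moreover,

$$\psi(z)\le\psi(Q^T\xi)\le\sigma^2\|\eta_2\|^2+\lambda\|\eta_1\|^2\le\frac{\sigma^2}{1-\sigma^2}\big(\|\eta_U\|^2-\|\xi_U\|^2\big).$$

Together with $\psi(z)\le\|\xi_U\|^2$, this gives $\|\xi''\|^2\le\psi(z)\le\sigma^2\|\eta_U\|^2$.

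(ii) Define $\|\eta\|_\circ^2:=(1-\rho^2)\|\eta_1\|^2+\|\eta_2\|^2$, so that $\|\eta\|_\circ\le\|\eta\|\le\sqrt L\,\|\eta\|_\circ$. Let $\bar y$ solve $\bar y=|S_1\bar y+S_2y+q|$. The ranges of $S_1$ and $S_2$ are orthogonal, so

$$\|\bar y-y^*\|^2\le\|S_1(\bar y-y^*)\|^2+\|S_2(y-y^*)\|^2.$$

Hence $\|\bar y-y^*\|_\circ\le\sigma\|y-y^*\|_\circ$.

If $\|y-y^*\|_\circ\le t$, then $\|y-\bar y\|\le2\sqrt L\,t$. For the equation with data $(S_1,S_2y+q)$, fix signs in the zero pattern with $(y,2\sqrt L\,t)$ and run Algorithm 2. Since $\|S_1\|=\rho$ and $\|S_1\|_F\le\sqrt k$, this takes $O(\sqrt k\ln^5(2\Theta))$ systems. It approximates $\bar y$ within $t/(10L)\le(1-\sigma)t/2$.

Each such call therefore multiplies the bound $t$ by $(1+\sigma)/2\le1-\gamma/2$, which proves (ii). □

**Algorithm 3** *(A Variant for General Spectra)*

**Step 0** Initialize as in Algorithm 1.

**Step 1** Fix signs in $d$ with $(y,\varepsilon)$. Put $U:=U(d)$ and compute the $m_i$. Set $\mu:=2\Theta\varepsilon$ and $u:=0$.

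**Step 2** Compute the $d$-pair $(x,y)$ with $y_U=u$. If $\|y_U-|x_U|\|>2\mu$, go to Step 3. Otherwise accept the pair, set $j:=j+1$, $x^j:=x$ and $u_i:=\max\{|x_i|-\mu m_i,0\}$, replace $\mu$ by $\theta\mu$, and repeat Step 2.

**Step 3** Set $\varepsilon:=\gamma\mu/(8\Theta)$. Starting from the last accepted $y$, compute by Lemma 7(ii) a new $y$ with $\|y-y^*\|\le\varepsilon$. Go to Step 1.

**Theorem 3** *Suppose that Assumption 2 and Eq. 10 hold, and let $b$ and $x^0\ne x^*$ be arbitrary. Algorithm 3 produces $x^j$ with $\|x^j-x^*\|\le4\Theta^3R_0\theta^{j-1}$ after at most*

$$j+O\Big(k^{3/2}\gamma^{-3}\ln^7\frac{2\Theta}{\sigma\gamma}\Big)$$

*linear systems of order $n$. Here $\Theta\le\sqrt n/(1-\rho)$.*

**Proof.** Put $(\xi,\eta):=(x-x^*,y-y^*)$ in Step 2. If $\|\eta_U\|\le\mu$, the pair is accepted, because $\|\xi_U\|\le\|\eta_U\|$. This applies to the first pair of each phase, for which $\|\eta_U\|=\|x_U^*\|\le2\Theta\varepsilon$.

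Every accepted pair has $\|x-x^*\|\le\|y-y^*\|\le2L\mu$ by Lemma 1(i). Steps 3 and 1 together decrease $\mu$, and its first value is $2\Theta LR_0$. This proves the error bound. It also shows that Step 3 can use Lemma 7(ii) with $t=2L\mu/\theta$, so that $t/t'\le16\Theta^2/\gamma^2$.

Suppose that a phase ends in Step 3, and let $U'$ be the next index set. We claim that $\sum_{i\in U\setminus U'}m_i^2>\gamma^2/16$. If not, tightness of the next pattern shows that every $\mu$ of this phase satisfies

$$\big\|(\min\{|x_i^*|,2\mu m_i\})_{i\in U}\big\|\le\gamma\mu/2+\|x^*_{U'}\|\le\gamma\mu.$$

When $\|\eta_U\|\le\mu$, Lemma 7(i) shows that the updated $u$ satisfies

$$\big|u_i-|x_i^*|\big|\le|\xi_i''|+\min\{|x_i^*|,2\mu m_i\}.$$

So the next pair has $\|\eta_U\|\le\sigma\mu+\gamma\mu=\theta\mu$. By induction every pair is accepted, a contradiction.

As in Lemma 2(iii), the claim gives $\ln\det H_U-\ln\det H_{U'}>\gamma^2/16$. Since $\lambda I\preceq H_U\preceq(1+\lambda)I$, Step 3 is executed at most $16\gamma^{-2}k\ln(1+1/\lambda)$ times. Now use $\lambda\ge\sigma^2/L$ and Lemma 7(ii). □

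## 3 Examples

We first give a family on which the bounds do not depend on the dimension.

**Problem 1:** Discretize $-u''-|u|=g$ on $(0,1)$, with $u(0)=u(1)=0$, by central differences. Then $A=(n+1)^2\,tridiag(-1,2,-1)$ and $B=-I$.

The $i$-th eigenvalue of $A$ is $4(n+1)^2\sin^2\frac{\pi i}{2(n+1)}\ge4i^2$. Hence $\rho\le1/4$ and $\|S\|_F^2<0.07$ for all $n$. So $\mathcal E$, $\Theta$ and $\Gamma$ are bounded by absolute constants. Theorem 1 gives the same superlinear estimate on every mesh and for every $g$, even if the solution vanishes on an interval.

The second family shows that the usual smoothing Newton methods admit no uniform estimate of a better form than Eq. 9.

**Problem 2:** Given an integer $j\ge1$ and $0<E\le j$, define $t>0$ by $2t^2=1-e^{-E/j}$. In $n=2j+1$ unknowns, consider

$$x_1=1,\qquad z_i=0,\qquad x_{i+1}=t(|x_i|-|z_i|)\qquad(i=1,\dots,j).$$

**Proposition 1** *Problem 2 satisfies $\sigma_{\min}(A)>\sigma_{\max}(B)$ and has $\mathcal E=E$ in setting (C). At the origin, $R_0=1$. Consider any method that starts at the origin and takes Newton steps for the equation in which $|\cdot|$ is replaced by $\phi(\mu,\cdot)$, where $\mu$ is a scalar and $\partial_x\phi(\mu,0)=0$. For any step lengths and any updates of $\mu$, its error after $j$ steps is at least $(\mathcal E/(4j))^{j/2}$.*

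**Proof.** Here $A=I$, and the $j$ nonzero rows of $S$ are orthogonal with squared norm $2t^2<1$. So $\mathcal E=-j\ln(1-2t^2)=E$. Also $t^2\ge E/(4j)$ and $x^*_{j+1}=t^j$.

We claim that after $l$ steps, $z=0$ and $x_i=0$ for all $i>l$. The equations $z_i=0$ keep $z$ at zero. If $x_i=z_i=0$, the linearizations of $\phi(\mu,x_i)$ and $\phi(\mu,z_i)$ cancel. The Newton equation for $x_{i+1}$ then reads $x_{i+1}+\Delta x_{i+1}=0$. The claim follows by induction. So $x_{j+1}=0$ after $j$ steps, and the error is at least $t^j$. □

The method of [8], started at the origin, belongs to this class. Thus its quadratic convergence cannot be made uniform in $n$, even for bounded $\mathcal E$.

## 4 Final Remarks

We have replaced the asymptotic convergence statement for smoothing Newton methods on Eq. 1 by the global estimate of Eq. 9 and a bound on the number of steps to the exact solution.

The results have some limits. Setting (G) needs the number $L$ as input. The constants were chosen to keep the proofs short, and we have not tested the algorithms numerically. When $\|A^{-1}B\|_F$ is of order $\sqrt n$, the term $\Gamma$ can exceed the known path-following bounds at moderate accuracy. Proposition 1 concerns the stated class of methods, and not all algorithms.

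It remains open whether $\Gamma$ can be reduced to $O(1+\mathcal E)$, and whether a similar estimate holds for absolute value equations associated with second-order cones.

## References

[1] J. van den Brand, Y.T. Lee, A. Sidford, Z. Song, Solving tall dense linear programs in nearly linear time, Proc. 52nd ACM STOC (2020) 775–788.

[2] J. Burke, S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, J. Optim. Theory Appl. 112 (2002) 53–76.

[3] L. Caccetta, B. Qu, G.L. Zhou, A globally and quadratically convergent method for absolute value equations, Comput. Optim. Appl. 48 (2011) 45–58.

[4] C. Chen, Y. Xia, Linear flip complexity of the Gauss–Southwell rule for absolute value equations, arXiv:2609.12763 (2026).

[5] C. Chen, D. Yu, D. Han, C. Ma, A non-monotone smoothing Newton algorithm for solving the system of generalized absolute value equations, arXiv:2111.13808 (2021).

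[6] Y.-H. Dai, R. Diao, X.-W. Liu, R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376 (2026).

[7] M. Hintermüller, M. Ulbrich, A mesh-independence result for semismooth Newton methods, Math. Program. 101 (2004) 151–184.

[8] X. Jiang, A smoothing Newton method for solving absolute value equations, Atlantis Press, Paris.

[9] X. Jiang, Y. Zhang, A smoothing-type algorithm for absolute value equations, J. Ind. Manag. Optim. 9 (2013) 789–798.

[10] M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Program. 44 (1989) 1–26.

[11] Y.T. Lee, A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033 (2019).

[12] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026).

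[13] M. Radons, S.M. Rump, Convergence results for some piecewise linear solvers, Optim. Lett. 16 (2022) 1663–1673.

[14] A. Rodomanov, Yu. Nesterov, New results on superlinear convergence of classical quasi-Newton methods, J. Optim. Theory Appl. 188 (2021) 744–769.

[15] G.M. Shroff, H.B. Keller, Stabilization of unstable procedures: the recursive projection method, SIAM J. Numer. Anal. 30 (1993) 1099–1120.

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, Oper. Res. 34 (1986) 250–256.

[17] S.A. Vavasis, Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Math. Program. 74 (1996) 79–120.

[18] S. Wu, S. Shen, On the unique solution of the generalized absolute value equation, Optim. Lett. 15 (2021) 2017–2024.
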